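# Tunneling action distribution in a random Gaussian landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vacuum of a multi-field landscape is long-lived only if its tunneling action $B$ is large. Numerical studies have disagreed on whether the fraction of such vacua falls exponentially or as a power of the action. We find this fraction for isotropic random Gaussian potentials with $N\to\infty$ canonical fields, without gravity, for a fixed smooth and rapidly decaying correlation function. Energies are measured from the mean, in units where the amplitude and the correlation length equal one. Let $b\sqrt N\to\infty$, put $u_*=\sqrt{(N/2)\ln(b\sqrt N)}$, and fix $\delta>0$. For any such correlation function other than a pure Gaussian, we prove that a minimum of energy $u\ge-(1-\delta)u_*$ has $B>b$ with probability $\exp[-(c+o(1))\,b\,(u+u_*)^3]$. The constant $c$ is given by a one-dimensional variational problem. Below $-(1+\delta)u_*$ the probability tends to one, and the sum over all energies is the power law $(b\sqrt N)^{-(1+o(1))N/4}$. A typical minimum has $B$ of order $N^{-1/2}$. For a pure Gaussian correlation function and $b\ge N^{-1/2+\delta}$, the same tail formulas hold with $c=N/864\pi^2$. No assumption is made about the direction of tunneling.

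## 1 Introduction

The landscape explanation of the cosmological constant [1] needs a very large number of vacua that survive for a cosmological time. A local minimum of the potential decays at a rate proportional to $e^{-B}$, where $B$ is the action of the bounce [2]. With many fields there are many decay channels, and all of them must be suppressed. The quantity of interest is therefore the fraction of minima for which the smallest action exceeds a given value $b$.

This fraction has been estimated in several models, with conflicting results. Greene et al. [3] sampled random quartic polynomials in $N\le10$ fields and extrapolated to $\exp(-cN^{\alpha}b)$ with $\alpha\approx2.7$. Lower bounds on the action for quartic potentials were given in Ref. [4]. Dine and Paban [5] argued that the lightest field controls the decay and obtained a different scaling. Masoumi and Vilenkin [6] found a power law in $b$ for cosine potentials with $N\le4$. They observed that stability is correlated with vacuum energy, and left the disagreement with Ref. [3] unexplained.

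For random Gaussian potentials much is known about the Hessian at a minimum [7, 8, 9], but little about tunneling. The action was computed numerically for $N=2$ in Ref. [10]. Yamada and Vilenkin [9] estimated the smallest Hessian eigenvalue at large $N$ and, using the lightest-field hypothesis of Ref. [5], inferred $B\sim N^{-1/2}$. To our knowledge, neither the typical action nor the tail of its distribution has been derived in this model with all decay channels included.

Here we derive both. We take $N\to\infty$ canonical fields in flat spacetime, with a fixed smooth and rapidly decaying isotropic correlation function, in the units of Sec. 2.1. The correlation function is called *generic* if it is not a pure Gaussian. For generic correlation functions and $b\sqrt N\to\infty$, the results are governed by the energy
$$u_*=\sqrt{\tfrac N2\ln (b\sqrt N)} .\tag{1.1}$$

- Among minima of energy $u\ge-(1-\delta)u_*$, the fraction with $B>b$ is $\exp[-(c+o(1))\,b\,(u+u_*)^3]$, and we identify $c$. Among minima of energy $u\le-(1+\delta)u_*$ it tends to one (Theorem 1).
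- Among all minima the fraction is $(b\sqrt N)^{-(1+o(1))N/4}$, and nearly all of these minima have $u\simeq-u_*$ (Theorem 2).
- A typical minimum has $B$ of order $N^{-1/2}$ (Theorem 3).

The first two results also hold for the pure Gaussian correlation function if $b\ge N^{-1/2+\delta}$, with $c=N/864\pi^2$. Thus the two kinds of tail seen in Refs. [3, 6] both occur in a single model. The tail is exponential, up to a logarithm, at fixed energy, and it becomes a power law after summing over energies.

The mechanism is as follows. A drop of order $\sqrt N$ over a field distance $R$ has an action of order $R^4/\sqrt N$. Channels with action below $b$ can therefore extend to $R\sim(b\sqrt N)^{1/4}$, and within this distance the potential descends to $-\sqrt{2N\ln R}\simeq-u_*$. A minimum above this level is long-lived only if it is enclosed by a wall of tension $\sigma$, with $\sigma^4\sim b(u+u_*)^3$. The wall has height of order $\sigma^2$, and its Gaussian cost is proportional to $\sigma^4$. The main task is to prove that no cheaper fluctuation can block all the channels.

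We use the bounds on the action due to Brown [11] and to Sato and Takimoto [12], in a form suited to our problem. Describing a rare excursion of a Gaussian field by its cheapest deterministic profile is a standard method; see Refs. [13, 14] for related problems in fixed dimension.

Section 2 defines the ensemble of minima, and Sec. 3 gives deterministic bounds on $B$. The distribution at fixed energy is derived in Sec. 4. Section 5 treats the sum over energies and the typical action. Section 6 contains cosmological applications and Sec. 7 the conclusions. The Appendix lists the Gaussian inequalities (G1)–(G4) that we use and proves a lemma on spherical averages.

## 2 Random Gaussian fields

### 2.1 Correlators

Let $U$ be a Gaussian field on $\mathbb R^N$ with mean $\bar U$ and covariance
$$F(\phi,\psi)=U_0^2\,f\!\left(\frac{|\phi-\psi|^2}{2\Lambda^2}\right),\qquad f(t)=\int_0^\infty e^{-st}\,\nu(ds),\tag{2.1}$$
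where $\nu$ is a probability measure independent of $N$. By Schoenberg's theorem, every continuous isotropic covariance that is admissible in all dimensions has this form. We assume throughout that
$$m_j=\int s^j\,\nu(ds)<\infty\quad\text{for all integers } j,\text{ positive and negative.}\tag{2.2}$$
The field is then smooth, and $f$ decays faster than any power. We set $\bar U=0$ and $U_0=\Lambda=1$. The physical action is recovered by multiplying $B$ by $\Lambda^4/U_0$.

As emphasized in Ref. [9], there are two cases. In the *generic* case $\nu$ is not a point mass, so $m_2>m_1^2$. In the *special* case we may take $f(t)=e^{-t}$. We treat them together by defining
$$\mu=1\ \ \text{(generic)},\qquad \mu=N\ \ \text{(special)}.$$

The letters $c,C$ denote positive constants that may change from line to line. They depend on $f$ and on parameters declared to be fixed, but not on $N$, $u$ or $b$. We write $y_\pm=\max(\pm y,0)$ and $\ln_+y=(\ln y)_+$.

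### 2.2 The potential around a stationary point

Let $Q_u$ be the law of the field conditioned on $U(0)=u$ and $\nabla U(0)=0$. Write $t=|\phi|^2/2$ and $t'=|\psi|^2/2$. Under $Q_u$,
$$U(\phi)=uf(t)+W(\phi),\qquad W(\phi)=X(\phi)-X(0)f(t)+\frac{f'(t)}{m_1}\,\phi\cdot\nabla X(0),\tag{2.3}$$
where $X$ is an unconditioned copy of the field. The centered field $W$ has law $Q_0$ and covariance
$$K(\phi,\psi)=F(\phi,\psi)-f(t)f(t')-f'(t)f'(t')\,\phi\cdot\psi/m_1 .\tag{2.4}$$
The kernel $F-K$ is positive semidefinite.

The Cameron–Martin space $\mathcal H$ of $W$ consists of the functions $g$ for which
$$\Big|\sum_i c_i\,g(\phi_i)\Big|^2\le\|g\|^2\sum_{i,j}c_ic_jK(\phi_i,\phi_j)\tag{2.5}$$
for all finite sums, $\|g\|$ being the smallest such constant. Its elements are smooth and vanish at the origin together with their gradient.

**Lemma 1.** *For $y\ge0$, the event $\mathcal A_y$ that*
$$|W(\phi)|\le\sqrt{2(N+1)\ln_+|\phi|}+C\sqrt N+y\quad\text{for all }\phi,\tag{2.6}$$
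$$|\partial_v^jW(\phi)|\le C\sqrt N+y\quad\text{for }|\phi|\le1,\ |v|\le1,\ j=2,4,\tag{2.7}$$
*has probability at least $1-Ce^{-cy^2}$.*

*Proof.* A derivative of $X$ of order $j$ along unit vectors has variance at most $(2j-1)!!\,m_j$, and conditioning can only reduce variances. For $j\le4$ and $|v|\le 1$, the increments of $\partial_v^jW(\phi)$ are therefore bounded in $L^2$ by $C(|\phi-\phi'|+|v-v'|)$. Compare with a linear function of a standard Gaussian vector in $\mathbb R^{2N}$. By (G1), the expected supremum over $|v|\le1$ and over any unit ball in $\phi$ is at most $C\sqrt N$. Then (G2) gives Eq. (2.7).

The ball $|\phi|\le e^n$ is covered by $(3e^n)^N$ unit balls, and $W$ has variance at most one. By (G2) and a union bound, the supremum of $|W|$ on this ball exceeds $C\sqrt N+\sqrt{2N\ln3+2(N+1)n}+y$ with probability at most $2e^{-n-y^2/2}$. Summing over $n\ge0$ gives Eq. (2.6). ∎

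We write $\mathcal A$ for $\mathcal A_y$ with $y$ a fixed multiple of $\sqrt N$, chosen so that $Q_0(\mathcal A)\ge3/4$. The next lemma shows that the depth allowed by Eq. (2.6) is nearly attained at many points.

**Lemma 2.** *Fix $q>0$ and $0<\eta<1/10$, and let $N,R\to\infty$. With probability tending to one, the ball $|\phi|\le R$ contains $n=\lceil R^q\rceil$ points $\phi_i$, at distance at least $R^\eta$ from each other and from the origin, such that*
$$W(\phi_i)\le-(1-4\eta)\sqrt{2N\ln R}.$$

*Proof.* Take a maximal $R^\eta$-separated subset of the ball that contains the origin. By volume, it has at least $R^{(1-\eta)N}$ points. Remove the origin and divide the rest into $n$ groups, each with at least $R^{(1-2\eta)N}$ points.

The correlations of $X$ between distinct points tend to zero uniformly. By (G1) and comparison with independent variables, the expected minimum of $X$ in each group is eventually below $-(1-2\eta)\sqrt{2N\ln R}$. By (G2), the minimum in each group lies below $-(1-3\eta)\sqrt{2N\ln R}$, except with total probability at most $nR^{-\eta^2N}\to0$.

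Finally, Eq. (2.3) gives $\sup|W-X|\le|X(0)|+C|\nabla X(0)|$, which is $O(\sqrt N)$ in probability. ∎

### 2.3 Probability distribution at minima

Let $\zeta$ be the Hessian of $U$ at the origin, and let $E$ be a property of the potential as seen from the origin. Define
$$Z_u=\int\det\zeta\;1_{\zeta>0}\,dQ_u,\qquad P_u(E)=\frac1{Z_u}\int_E\det\zeta\;1_{\zeta>0}\,dQ_u .\tag{2.8}$$
By the Kac–Rice formula [15], the mean density of minima with energy in $du$ and with property $E$ is proportional to $e^{-u^2/2}Z_uP_u(E)\,du$. So $P_u(E)$ is the fraction of minima of energy $u$ that have this property. The fraction among all minima is
$$P(E)=\int P_u(E)\,\Pi(du),\qquad \Pi(du)\propto e^{-u^2/2}Z_u\,du .\tag{2.9}$$

Write $\zeta=\zeta^\circ+\xi I$ with $\zeta^\circ$ traceless. By isotropy, $\zeta^\circ$ and $\xi$ are independent under $Q_u$. The variable $\xi$ is Gaussian, with mean $-m_1u$ and variance
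$$\tau^2=m_2-m_1^2+2m_2/N,\qquad c/\mu\le\tau^2\le C .\tag{2.10}$$

**Lemma 3.** *There is a constant $C_0$ with the following property. Put $a=\sqrt N+u_-$ and $\hat u=(u+C_0\sqrt N)_+$. Then, for every fixed $p>1$,*
$$(ca)^Ne^{-C\mu\hat u^2}\le Z_u\le(Ca)^N,\qquad P_u(E)\le e^{C(N+\mu\hat u^2)}\,Q_u(E)^{1-1/p}.\tag{2.11}$$

*Proof.* For $\zeta>0$ we have $\det\zeta\le\xi^N$. Gaussian moments of $\xi$ then show that the weight $\det\zeta\,1_{\zeta>0}$ has $L^p$ norm at most $(Ca)^N$.

By Lemma 1, $\|\zeta^\circ\|\le C\sqrt N$ with probability at least $1/2$. If also $\xi+m_1u\ge m_1\hat u$, then $\zeta\ge ca\,I$, provided $C_0$ is large and $c$ is small. This second condition has probability at least $\frac14e^{-m_1^2\hat u^2/\tau^2}$, which gives the lower bound on $Z_u$. The last assertion follows from Hölder's inequality. ∎

## 3 Bounds on the tunneling action

Let $\Phi:\mathbb R^4\to\mathbb R^N$ be a compactly supported Lipschitz configuration, and put
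$$T=\frac12\int|\nabla\Phi|^2\,d^4x,\qquad V=\int[U(\Phi)-U(0)]\,d^4x .$$
A dilation of spacetime by a factor $\ell$ changes the action to $\ell^2T+\ell^4V$. If $V<0$, its maximum over $\ell$ is $T^2/4|V|$. We define the tunneling action by
$$B=\inf_{\Phi:\,V<0}\frac{T^2}{4|V|}.\tag{3.1}$$
This is the variational characterization of the least-action bounce due to Coleman, Glaser and Martin [16], extended to several fields by Brezis and Lieb [17]. It includes all decay channels. We shall not need the infimum to be attained.

Both of our bounds involve the thin-wall expression
$$B_{\rm tw}(\sigma,\epsilon)=\frac{27\pi^2\sigma^4}{2\epsilon^3}.$$
The first is due to Brown [11]. We include a proof for the definition (3.1).

**Lemma 4.** *Let $\epsilon>0$, and let $\Gamma$ be a polygonal path from the origin to a point where $U\le U(0)-\epsilon$. Then $B\le B_{\rm tw}(\sigma,\epsilon)$, where*
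$$\sigma=\int_\Gamma\sqrt{2\,(U-U(0)+\epsilon)_+}\;|d\phi| .$$

*Proof.* Set $U(0)=0$ and stop the path at the first point where $U=-\epsilon$. This can only decrease $\sigma$. Put $\rho=3\sigma/\epsilon$ and take $\Phi=0$ for $|x|\ge\rho$. As $|x|$ decreases from $\rho$ to $0$, let $\Phi$ move along $\Gamma$ with speed $\sqrt{2(U+\epsilon)}$, remaining at the endpoint if it arrives there.

Inside the ball, $\frac12|\nabla\Phi|^2=U(\Phi)+\epsilon$. Hence
$$T\le\pi^2\rho^3\sigma,\qquad -V=\tfrac12\pi^2\epsilon\rho^4-T\ge\tfrac12\pi^2\rho^3\sigma .$$
It follows that $B\le\frac12\pi^2\rho^3\sigma=B_{\rm tw}(\sigma,\epsilon)$. ∎

The second bound combines the thin-wall lower bound of Ref. [11] with a quartic bound like that of Ref. [12]. The coarea step in its proof is familiar from the theory of phase transitions [18].

**Lemma 5.** *Let $\epsilon,\kappa>0$, and let $w\ge0$ be continuous on $[0,L]$. Suppose that*
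$$U(\phi)-U(0)\ge\begin{cases}w(|\phi|),&|\phi|\le L,\\-\epsilon-\kappa(|\phi|-L)^4,&|\phi|>L.\end{cases}$$
*Then $B\ge\min\{B_{\rm tw}(\sigma,\epsilon),\,2\pi^2/3\kappa\}$, where $\sigma=\int_0^L\sqrt{2w}\,dr$. If instead $U(\phi)-U(0)\ge-\kappa|\phi|^4$ for all $\phi$, then $B\ge2\pi^2/3\kappa$.*

*Proof.* We may assume $\sigma>0$. Put $\rho=|\Phi|$. Let $T_1$ and $T_2$ be the integrals of $\frac12|\nabla\rho|^2$ over $\{\rho\le L\}$ and $\{\rho>L\}$, so that $T_1+T_2\le T$. Let $v$ be the volume of $\{\rho>L\}$, and let $Y=\int_{\rho\le L}w(\rho)$.

A set of volume $v$ in $\mathbb R^4$ has perimeter at least $(128\pi^2v^3)^{1/4}$. The Cauchy–Schwarz inequality and the coarea formula give
$$2\sqrt{T_1Y}\ge\int_{\rho\le L}\sqrt{2w(\rho)}\,|\nabla\rho|\ge\sigma\,(128\pi^2v^3)^{1/4}.$$
Maximizing over $v$, we obtain $\epsilon v-Y\le T_1^2/4B_{\rm tw}(\sigma,\epsilon)$.

The sharp Sobolev inequality in $\mathbb R^4$ [19] reads $\int\varphi^4\le\frac{3}{32\pi^2}(\int|\nabla\varphi|^2)^2$. It gives $\kappa\int(\rho-L)_+^4\le3\kappa T_2^2/8\pi^2$. Therefore
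$$-V\le\frac{T_1^2}{4B_{\rm tw}(\sigma,\epsilon)}+\frac{T_2^2}{4\,(2\pi^2/3\kappa)},$$
which proves the first assertion. The second is the Sobolev step alone, with $L=0$. ∎

## 4 Probability of $B>b$ for a fixed $U$

### 4.1 The optimal wall

We first specify the radial profiles that the landscape can produce at unit cost. In the generic case, let $\mathcal K$ be the set of functions
$$h(t)=\int\beta(s)e^{-st}\,\nu(ds),\qquad\int\beta\,d\nu=0,\quad\int\beta^2d\nu\le1 .\tag{4.1}$$
In the special case, let it be the set of functions $h(t)=\sqrt2\,\beta\,te^{-t}$ with $|\beta|\le1$. The largest tension of a nonnegative profile is
$$\Sigma=\sup_{h\in\mathcal K,\ h\ge0}\ \int_0^\infty\sqrt{2h(r^2/2)}\,dr .\tag{4.2}$$

In the special case $\Sigma^4=32$. In the generic case $\Sigma$ is finite because $h(t)^2\le f(2t)$. It is positive because $\beta\propto m_1-s$ gives a profile $h_0$ with
$$h_0(t)>0\ \text{ for }t>0,\qquad h_0'(0)>0.\tag{4.3}$$
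Indeed, $h_0(t)$ is a positive multiple of the covariance, under $\nu$, of the decreasing functions $-s$ and $e^{-st}$. In the special case $h_0=\sqrt2\,te^{-t}$ has the same properties.

The profile $h$ is realized in the landscape by the following lemma, proved in the Appendix. We write $\operatorname{Av}$ for the average over unit vectors $\omega\in\mathbb R^N$.

**Lemma 6.**

*(a) If $h\in\mathcal K$, then $h(|\phi|^2/2)$ belongs to $\mathcal H$ and has norm at most $\sqrt\mu$.*

*(b) If $N\to\infty$ and $\|g_N\|\le1$, the functions $t\mapsto\sqrt\mu\,\operatorname{Av}g_N(\sqrt{2t}\,\omega)$ have a subsequence that converges locally uniformly to an element of $\mathcal K$.*

*(c) Fix $p>0$. For all large $N$, and for all $g\in\mathcal H$, $z\in\mathbb R^N$ and $r\ge0$,*
$$\operatorname{Av}g(z+r\omega)^2\le\frac{C\|g\|^2}{(1+r)^{p}},\qquad\operatorname{Av}g(r\omega)^2\le\frac{C\|g\|^2}{\mu\,(1+r)^{p}} .\tag{4.4}$$

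Our main result is the following.

**Theorem 1.** *Assume Eqs. (2.1) and (2.2), and fix $0<\delta<1$. Let $N\to\infty$, and let $b$ and $u$ depend on $N$ in such a way that $b\sqrt N\to\infty$. In the special case assume also that $b\sqrt N\ge N^\delta$. Define $u_*$ by Eq. (1.1).*

*(a) If $u\ge-(1-\delta)u_*$, then*
$$-\ln P_u(B>b)=(1+o(1))\,\frac{\mu\,b\,(u+u_*)^3}{27\pi^2\,\Sigma^4}.\tag{4.5}$$

*(b) If $u\le-(1+\delta)u_*$, then $P_u(B>b)\to1$.*

There is no upper restriction on $b$, nor on $u$ in part (a). Since the sequences are arbitrary, both statements are uniform in $u$.

For the proof of (a) we introduce
$$\epsilon=u+u_*,\qquad\gamma=b\epsilon,\qquad\sigma^4=\frac{2b\epsilon^3}{27\pi^2},\qquad J=\frac{\mu\sigma^4}{2\Sigma^4},\qquad R_\pm=\gamma^{1/4}(\ln\gamma)^{\pm1}.$$
Then $B_{\rm tw}(\sigma,\epsilon)=b$, and $J$ is the leading term in Eq. (4.5). For large $N$ the hypotheses imply
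$$\sqrt N=o(\epsilon),\quad|u|,u_*\le\epsilon/\delta,\quad\gamma\ge b\sqrt N\to\infty,\quad\sigma^2=c\sqrt\gamma\,\epsilon,\quad N+\mu\hat u^2=o(J).\tag{4.6}$$
Moreover $0\le\sqrt{(N/2)\ln\gamma}-u_*\le\sqrt{N\ln(\epsilon/\sqrt N)}=o(\epsilon)$, so
$$\sqrt{2N\ln R_\pm}=u_*+o(\epsilon).\tag{4.7}$$

### 4.2 Lower bound on the probability

We add a wall to a typical realization. Fix a small $\eta>0$. By mixing a nearly optimal profile with $h_0$, we can choose $h\in\mathcal K$ satisfying Eq. (4.3), and a fixed $L>1$, such that
$$\int_0^L\sqrt{2h(r^2/2)}\,dr\ge(1-\eta)\Sigma,\qquad f(L^2/2)\le\eta\delta .$$
Set
$$g(\phi)=(1+10\eta)\,\frac{\sigma^2}{\Sigma^2}\,h(|\phi|^2/2).$$
By Lemma 6(a), $\|g\|^2/2\le(1+10\eta)^2J$. Consider the potential $U=uf(t)+W+g$ with $W\in\mathcal A$.

For $|\phi|\le L$, Eqs. (2.6), (2.7) and (4.6) give $|U-u-g|\le C\epsilon|\phi|^2$. In the same region $g\ge c\sigma^2|\phi|^2$, and $\sigma^2/\epsilon\to\infty$. Hence, for large $N$,
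$$U-u\ge(1-\eta)g\quad(|\phi|\le L),\qquad\zeta\ge aI .$$

For $|\phi|>L$ we have $g\ge0$ and $|uf(t)|\le\eta\epsilon$. We also use
$$\sqrt{2(N+1)\ln|\phi|}\le\sqrt{2(N+1)\ln R_+}+2\sqrt N\,(|\phi|/R_+)^4\,1_{|\phi|>R_+}.\tag{4.8}$$
Together with Eqs. (2.6) and (4.7), and with $R_+\ge2L$, this yields
$$U-u\ge-(1+2\eta)\epsilon-\kappa(|\phi|-L)^4,\qquad\kappa=32\sqrt N/R_+^4 .$$

Now apply Lemma 5. Since $\kappa b\le32/(\ln\gamma)^4\to0$, the quartic term in the minimum is larger than $b$. The thin-wall term is at least
$$\frac{(1-\eta)^6(1+10\eta)^2}{(1+2\eta)^3}\,b,$$
which is larger than $b$ for small $\eta$. Thus $B>b$ and $\det\zeta\ge a^N$ for all these potentials.

The event $\mathcal A$ is symmetric, so (G4) and Lemma 3 give
$$P_u(B>b)\ge\frac{a^N}{Z_u}\,Q_0(\mathcal A+g)\ge C^{-N}e^{-(1+10\eta)^2J}.$$
Since $N=o(J)$ and $\eta$ is arbitrary, $P_u(B>b)\ge e^{-(1+o(1))J}$.

### 4.3 Upper bound on the probability

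We now show that no cheaper fluctuation, radial or otherwise, blocks all channels. Fix $0<\theta<1$, and fix $\eta>0$ so small that $\theta^2<(1-5\eta/\delta)^3$ and $\eta<1/10$. Put
$$\Delta=\theta\sqrt{2J}=\theta\sqrt\mu\,\sigma^2/\Sigma^2,\qquad R=R_-,\qquad q=5/\delta+6,\qquad n=\lceil R^q\rceil .$$
For large $N$ we have $\gamma\le R^5$ and $\mu\le R^{5/\delta}$. This is where the extra hypothesis in the special case is used. Since $\Delta^2\le C\mu\gamma\epsilon^2$, it follows that
$$\Delta/\sqrt n=o(\epsilon).\tag{4.9}$$

Let $\mathcal A'$ be the intersection of $\mathcal A$ with the event of Lemma 2. Its probability is eventually at least $1/2$.

**Claim.** *For large $N$, every potential $U=uf(t)+W+g$ with $W\in\mathcal A'$ and $\|g\|\le\Delta$ has $B\le b$.*

The claim and Gaussian isoperimetry (G3) give $Q_u(B>b)\le e^{-\theta^2J}$. Lemma 3 and Eq. (4.6) then give
$$P_u(B>b)\le\exp[-(1-1/p)\theta^2J+o(J)].$$
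Letting $p\to\infty$ and $\theta\to1$ completes the proof of Theorem 1(a).

*Proof of the claim.* Suppose that, along a subsequence, there are such potentials with $B>b$. We construct a path that contradicts Lemma 4. By Eqs. (2.6), (4.6) and (4.7),
$$|U-u-g|\le C_1\epsilon\qquad\text{for }|\phi|\le R,\tag{4.10}$$
with a constant $C_1\ge1$.

*Step 1: near the origin, $g$ is nearly nonnegative on average.* Fix $L$, and put
$$d(\omega)=\max_{r\le L}g_-(r\omega),\qquad G(\omega)=\int_0^Lg(r\omega)^2dr .$$
Constants in this step may depend on $L$.

If $d(\omega)\ge2C_1\epsilon$, the ray in direction $\omega$ reaches a point where $U\le u-d/2$. Along this ray, $U-u+d/2\le|g|+d$. Lemma 4 and Hölder's inequality give
$$b\,d^3\le C(G+d^2).$$
Since $bd\ge\gamma\to\infty$, the last term can be absorbed on the left. For every $\omega$ we therefore have $d^3\le C\epsilon^3+CG/b$.

By Eq. (4.4), $\operatorname{Av}G\le C\Delta^2/\mu\le Cb\epsilon^3$. Consequently
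$$\operatorname{Av}d\le C\epsilon=o(\sigma^2).\tag{4.11}$$

*Step 2: the mean tension of a ray.* Let $\bar g(r)=\operatorname{Av}g(r\omega)$. By Lemma 6(b), along a further subsequence,
$$\bar g(r)/\sigma^2\to\theta\,\Sigma^{-2}\,h(r^2/2)$$
locally uniformly, for some $h\in\mathcal K$. Equation (4.11) holds for every fixed $L$, so $h\ge0$.

For $r\le L$, Jensen's inequality gives $\operatorname{Av}\sqrt{2g_+(r\omega)}\le\sqrt{2(\bar g(r)+\operatorname{Av}d)}$. By the definition of $\Sigma$,
$$\limsup\ \frac1\sigma\int_0^L\operatorname{Av}\sqrt{2g_+(r\omega)}\,dr\le\sqrt\theta .$$
The second inequality in Eq. (4.4), with $p=8$, gives $\operatorname{Av}\sqrt{2|g(r\omega)|}\le C\sigma(1+r)^{-2}$. The range $r>L$ thus contributes at most $C\sigma/L$, with $C$ independent of $L$. Letting $L\to\infty$, we find
$$\operatorname{Av}\int_0^R\sqrt{2g_+(r\omega)}\,dr\le(\sqrt\theta+o(1))\,\sigma .\tag{4.12}$$

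*Step 3: one of the deep points is unaffected by $g$.* Put $D=R^\eta$, and let $\phi_1,\dots,\phi_n$ be the points of Lemma 2. Let $\psi_i$ maximize $|g|$ on the ball of radius $D/4$ about $\phi_i$.

The points $\psi_i$ are $D/2$-separated. The matrix $F(\psi_i,\psi_j)$ therefore has norm at most $1+nf(D^2/8)\le2$. Equation (2.5) gives $\sum_ig(\psi_i)^2\le2\Delta^2$. By Eq. (4.9), there is an index $i$ such that
$$|g|=o(\epsilon)\quad\text{within distance }D/4\text{ of }\phi_i .\tag{4.13}$$
Also $uf(|\phi_i|^2/2)=o(\epsilon)$, because $|\phi_i|\ge D$. Hence
$$U(\phi_i)-u\le-u-(1-4\eta)u_*+o(\epsilon)\le-\epsilon',\qquad\epsilon'=(1-5\eta/\delta)\,\epsilon .\tag{4.14}$$

*Step 4: the approach to this point has negligible mean tension.* Parametrize the segment from $\phi_i$ to $R\omega$ as
$$(1-r/R)\,\phi_i+r\omega,\qquad0\le r\le R .$$
The speed is at most 2. By Eq. (4.13), the part $r\le D/8$ contributes $O(R\sqrt\epsilon)$ to $\int\sqrt{2g_+}\,|d\phi|$.

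For each larger $r$, the point is uniformly distributed on a sphere of radius $r$ as $\omega$ varies. By the first inequality in Eq. (4.4), the mean contribution of this part is at most
$$C\sqrt\Delta\int_{D/8}^\infty r^{-p/4}dr\le C\mu^{1/4}\sigma D^{1-p/4}.$$
This is $o(\sigma)$ for a sufficiently large fixed $p$, since $\mu\le R^{5/\delta}$ and $D=R^\eta$.

*Step 5: the escape path.* The path $0\to R\omega\to\phi_i$ stays in the ball $|\phi|\le R$ and has length at most $3R$. By Eq. (4.10), its tension in Lemma 4, at depth $\epsilon'$, is at most
$$\int\sqrt{2g_+}\,|d\phi|+CR\sqrt\epsilon .$$
Here $R\sqrt\epsilon=O(\sigma/\ln\gamma)=o(\sigma)$. By Steps 2 and 4, some direction $\omega$ gives a tension at most $(\sqrt\theta+o(1))\sigma$. Lemma 4 and Eq. (4.14) now yield
$$B\le\frac{\theta^2+o(1)}{(1-5\eta/\delta)^3}\,b<b ,$$
a contradiction. ∎

### 4.4 Low-lying minima

We turn to Theorem 1(b), where $u\le-(1+\delta)u_*$. There is a constant $c_0>0$ such that $1-f(|\phi|^2/2)\ge c_0\min(1,|\phi|^2)$. Fix $\eta<c_0/2$ with $(1-2\eta)(1+\delta)>1$, and fix $L>1$ with $f(L^2/2)\le\eta$. Suppose that $W\in\mathcal A_y$ with $y=\eta|u|$. We have
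$$U-u=|u|\,(1-f(t))+W .$$

For $|\phi|\le L$, Lemma 1 gives $|W|\le(C\sqrt N+\eta|u|)\min(1,|\phi|^2)$. Hence $U\ge u$ in this region for large $N$. For $|\phi|>L$,
$$U-u\ge(1-2\eta)|u|-C\sqrt N-\sqrt{2(N+1)\ln|\phi|}.$$
Use Eq. (4.8) with $R_+$ replaced by $R=(b\sqrt N)^{1/4}\ln(b\sqrt N)$. Since $\sqrt{2(N+1)\ln R}=(1+o(1))u_*$, we obtain
$$U-u\ge-2\sqrt N\,|\phi|^4/R^4$$
everywhere. Lemma 5 gives $B\ge\frac13\pi^2\,b\,[\ln(b\sqrt N)]^4>b$.

In this range $\hat u=0$. By Lemmas 1 and 3, the event $\mathcal A_y$ fails with $P_u$-probability at most $e^{CN-cu^2}\to0$. This completes the proof of Theorem 1. ∎

## 5 Distribution over all minima and the typical action

### 5.1 The power-law tail

**Theorem 2.** *Under the hypotheses of Theorem 1 on $f$ and $b$,*
$$P(B>b)=(b\sqrt N)^{-(1+o(1))N/4}.\tag{5.1}$$
*Conditionally on $B>b$, the energy of the minimum satisfies $u/u_*\to-1$ in probability.*

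*Proof.* We have $N^{N/2}\le a^N\le N^{N/2}e^{\sqrt N|u|}$, and $\hat u=0$ for $u\le-C_0\sqrt N$. Lemma 3 therefore gives $\int e^{-u^2/2}Z_u\,du=e^{O(N)}N^{N/2}$. It also gives
$$\Pi(|u|\ge y)\le e^{CN-y^2/4},\qquad\Pi(u\le-y)=e^{-(1+o(1))y^2/2},\tag{5.2}$$
the first for all $y\ge0$ and the second when $y/\sqrt N\to\infty$.

By Theorem 1, for every sufficiently small fixed $\delta$ and large $N$,
$$\tfrac12\,\Pi\big(u\le-(1+\delta)u_*\big)\le P(B>b)\le\Pi\big(u\le-(1-\delta)u_*\big)+e^{-cbu_*^3}.$$
The last term is negligible because $bu_*\to\infty$. Letting $\delta\to0$ gives $P(B>b)=e^{-(1+o(1))u_*^2/2}$, which is Eq. (5.1).

The energies above $-(1-\delta)u_*$ contribute at most $e^{-cbu_*^3}$. By Eq. (5.2), those below $-(1+\delta)u_*$ contribute a vanishing fraction of the total. This proves the second assertion. ∎

### 5.2 Typical action

**Theorem 3.** *Let $f$ be generic and fix $A>0$. There is a constant $C$ such that, for all large $N$, all $|u|\le A\sqrt N$ and all $x>0$,*
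$$P_u\big(B<x/\sqrt N\big)\le Cx,\qquad P_u\big(B>C/\sqrt N\big)\le e^{-N}.\tag{5.3}$$
*The same inequalities hold with $P$ in place of $P_u$.*

*Proof.* If the second inequality failed, it would fail along a sequence with $N\to\infty$ and $b\sqrt N\to\infty$. This would contradict Theorem 1(a), or Theorem 2 in the case of $P$.

Let $\langle\cdot\rangle_u$ denote the average under $P_u$, and put $\bar a=\sqrt N+|u|$. We shall prove that, for every $u$,
$$\langle1/B\rangle_u\le C\bar a .\tag{5.4}$$
The first inequality then follows from Markov's inequality. In the case of $P$ we also use Eq. (5.2), which shows that the mean of $|u|$ is $O(\sqrt N)$.

*Remainder.* Let $S(\phi)$ be the cubic term in the Taylor expansion of $U$. Let $M\ge0$ be the smallest number such that
$$U-u\ge\begin{cases}\frac12\phi\cdot\zeta\phi+S(\phi)-M|\phi|^4,&|\phi|\le1,\\-M|\phi|^4,&|\phi|>1.\end{cases}\tag{5.5}$$
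On $\mathcal A_y$, both $M$ and $|\xi|$ are at most $C(\bar a+y)$. Lemmas 1 and 3, with $\mu=1$, bound the $P_u$-probability of the complement by $e^{C\bar a^2-cy^2}$. Hence
$$\langle M\rangle_u+\langle|\xi|\rangle_u\le C\bar a .\tag{5.6}$$

*Quadratic term.* Put $\chi=\operatorname{Tr}\zeta^{-1}$. For fixed $\zeta^\circ$, the weight $\det\zeta\,1_{\zeta>0}$ is a locally Lipschitz function of $\xi$, because it vanishes at the boundary of the region $\zeta>0$. Its derivative is $\chi\det\zeta\,1_{\zeta>0}$. Gaussian integration by parts in $\xi$ gives
$$\langle\chi\rangle_u=\frac{\langle\xi\rangle_u+m_1u}{\tau^2}\le C\bar a .\tag{5.7}$$
The last step uses $\tau^2\ge m_2-m_1^2>0$.

*Cubic term.* Since $K(-\phi,-\psi)=K(\phi,\psi)$, the even and odd parts of $W$ are independent. The weight in Eq. (2.8) involves only the even part. Under $P_u$, therefore, $S$ is a centered Gaussian cubic form independent of $\zeta$. As in Lemma 1, its increments on the unit ball are bounded in $L^2$ by $C|\phi-\psi|$.

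Condition on $\zeta$. For $j\ge0$, define
$$S_j=\sup\{|S(\phi)|:\ |\phi|\le1,\ \chi\,\phi\cdot\zeta\phi\le4^j\}.$$
The absolute value may be omitted because $S$ is odd. Let $z$ be a standard Gaussian vector. On this set, the supremum of $z\cdot\phi$ is at most $2^j\chi^{-1/2}|\zeta^{-1/2}z|$, whose mean is at most $2^j$. By (G1), the mean of $S_j$ is at most $C2^j$. By (G2), its variance is at most $C$. Summing the fluctuations with weights $2^{-j}$, we see that
$$\Xi=\sup_j2^{-j}S_j$$
has conditional second moment at most $C$.

Every unit vector satisfies $\chi\,\phi\cdot\zeta\phi\ge1$. Choose $j$ with $4^{j-1}\le\chi\,\phi\cdot\zeta\phi<4^j$, and extend the resulting bound by homogeneity. For all $\phi$ we obtain
$$|S(\phi)|\le2\,\Xi\,\sqrt{\chi\,\phi\cdot\zeta\phi}\;|\phi|^2\le\tfrac12\phi\cdot\zeta\phi+2\,\Xi^2\chi\,|\phi|^4 .$$

Inserting this in Eq. (5.5) gives $U-u\ge-(2\Xi^2\chi+M)|\phi|^4$ everywhere. By Lemma 5,
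$$\frac1B\le\frac3{2\pi^2}\,(2\,\Xi^2\chi+M).$$
Equations (5.6) and (5.7) now give Eq. (5.4). ∎

## 6 Some applications in cosmology

### 6.1 Number of long-lived vacua

Suppose that survival requires a physical action larger than a fixed number $B_0$. If $U_0/\Lambda^4$ is independent of $N$, then $b=B_0U_0/\Lambda^4$ is fixed and $u_*\simeq\frac12\sqrt{N\ln N}$. For minima with $|u|=O(\sqrt N)$, Theorem 1 gives
$$-\ln P_u(B>b)\simeq\begin{cases}\dfrac{b\,(N\ln N)^{3/2}}{216\pi^2\,\Sigma^4}&\text{(generic)},\\[3mm]\dfrac{b\,N^{5/2}(\ln N)^{3/2}}{6912\pi^2}&\text{(special)}.\end{cases}\tag{6.1}$$
This has the form proposed in Ref. [3], up to the logarithm, with $\alpha=3/2$ or $\alpha=5/2$. The extra factor of $N$ arises because the Gaussian correlation function has no mode of cost $O(1)$ that raises a spherical wall while keeping $U(0)$ fixed. This settles, at large $N$, the question raised in Ref. [10] of whether this special choice affects tunneling statistics.

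The fraction among all minima is much larger, namely $N^{-(1+o(1))N/8}$. However, it comes from a narrow band of very low energies.

**Corollary.** *Assume Eqs. (2.1) and (2.2), and fix $b>0$ and $0<\delta<1$. Consider a region of field space that contains on average at most $\exp(N^{3/2})$ minima. With probability tending to one as $N\to\infty$, none of its minima with*
$$U\ge\bar U-\tfrac12(1-\delta)\,U_0\sqrt{N\ln N}$$
*has $B>b$.*

*Proof.* By Theorem 1(a), applied with a smaller value of $\delta$, the mean number of such minima is at most $\exp[N^{3/2}-c(N\ln N)^{3/2}]\to0$. ∎

In particular, suppose that $\bar U\le\frac12(1-\delta)U_0\sqrt{N\ln N}$. Then a landscape with $e^{O(N)}$ or $e^{O(N\ln N)}$ minima contains, with probability tending to one, no minimum of nonnegative energy that is long-lived according to the flat-space action. Conversely, Theorem 1(b) shows that if $\bar U\ge\frac12(1+\delta)U_0\sqrt{N\ln N}$, almost all minima of zero energy are long-lived. The stability of zero-energy vacua thus has a sharp threshold in the mean height of the landscape.

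### 6.2 Role of the lightest field

For a generic correlation function, Theorem 3 proves the scaling $B\sim N^{-1/2}\Lambda^4/U_0$ proposed in Ref. [9]. It also shows that the argument based on the lightest field does not hold for all minima.

Take $u=-A\sqrt N$ with a large fixed $A$, so that $\hat u=0$. We have $\zeta=-m_1uI+\nabla^2W(0)$. Apply Lemmas 1 and 3 with $y=m_1|u|/2$. With $P_u$-probability tending to one, all eigenvalues of $\zeta$ exceed $\sqrt N$.

The estimate of Ref. [5] makes $B$ proportional to the smallest eigenvalue divided by the square of a typical cubic coefficient. For these minima it would give an action at least of order $\sqrt N$. By Theorem 3 the action is still of order $N^{-1/2}$, smaller by a factor of $N$. Hence a large mass gap alone does not make a vacuum long-lived.

## 7 Conclusions

We have found the leading large-$N$ asymptotics of the fraction of long-lived vacua in an isotropic random Gaussian landscape satisfying Eq. (2.2), with all flat-space decay channels included. Minima below the energy $-u_*$ are protected by their depth. Minima above it need a high enclosing wall, whose probability is given by Eq. (4.5). The sum over energies is dominated by the boundary between these two groups and is a power law. For generic correlation functions, the typical action is of order $N^{-1/2}$.

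This offers an explanation for the different tails found in Refs. [3, 6], in line with the correlation between energy and stability noted in Ref. [6]. Our theorems do not apply directly to the polynomial and cosine ensembles used there.

There are three further limitations. Gravity and the prefactor of the decay rate are not included. The error terms in our proofs decrease only logarithmically, so Eq. (6.1) should not be used as a numerical formula at $N\sim100$. Finally, we have determined the order of the typical action only for generic correlation functions, and we have not found the limiting distribution of $\sqrt N\,B$.

## Appendix: Gaussian inequalities and spherical averages

We use four standard facts about centered Gaussian processes [15, 20].

- **(G1) Sudakov–Fernique.** If $\langle(X_s-X_t)^2\rangle\le\langle(Y_s-Y_t)^2\rangle$ for all $s,t$, then $\langle\sup X\rangle\le\langle\sup Y\rangle$.
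- **(G2) Concentration.** If $X$ is almost surely bounded and its variances are at most $v$, then $\sup X$ deviates from its mean by more than $y$ in a given direction with probability at most $e^{-y^2/2v}$.
- **(G3) Isoperimetry.** If $Q_0(E)\ge1/2$, then the complement of $E+\{g\in\mathcal H:\|g\|\le\Delta\}$ has outer probability at most $e^{-\Delta^2/2}$.
- **(G4) Cameron–Martin shift.** If $E=-E$ and $g\in\mathcal H$, then $Q_0(E+g)\ge e^{-\|g\|^2/2}Q_0(E)$.

*Proof of Lemma 6.* Define
$$k(t,t')=f(t+t')-f(t)f(t')\ \ \text{(generic)},\qquad k(t,t')=2tt'e^{-t-t'}\ \ \text{(special)}.$$
In the generic case $k(t,t')$ is the covariance of $e^{-st}$ and $e^{-st'}$ under $\nu$. In both cases $\mathcal K$ is the unit ball of the reproducing kernel space of $k$. That is, $h\in\mathcal K$ if and only if
$$\Big|\sum_ic_ih(t_i)\Big|^2\le\sum_{i,j}c_ic_jk(t_i,t_j)\tag{A.1}$$
for all finite sums.

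(a) It suffices to show that $K-k/\mu$ is positive semidefinite. Write
$$F(\phi,\psi)=\int e^{-s(t+t')}e^{s\phi\cdot\psi}\,\nu(ds)$$
and expand in powers of $\phi\cdot\psi$. Every term is positive semidefinite.

In the generic case, the zeroth-order term minus $f(t)f(t')$ is $k$. The first-order term minus the last term subtracted in Eq. (2.4) is
$$\phi\cdot\psi\left[\int se^{-s(t+t')}\nu(ds)-\frac{f'(t)f'(t')}{m_1}\right].$$
This is positive semidefinite, since the bracket is $m_1$ times a covariance under the probability measure $s\,\nu(ds)/m_1$.

In the special case, $K=e^{-t-t'}(e^{\phi\cdot\psi}-1-\phi\cdot\psi)$. The kernel $\frac12(\phi\cdot\psi)^2-2tt'/N$ is half the inner product of the traceless parts of $\phi\otimes\phi$ and $\psi\otimes\psi$, so it is positive semidefinite. This proves (a).

(b) Let $h_N$ be the functions in the statement. Averaging in Eq. (2.5) shows that $h_N$ satisfies Eq. (A.1) with $k$ replaced by
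$$k_N(t,t')=\mu\left[\int e^{-s(t+t')}\operatorname{Av}\cosh\big(2s\sqrt{tt'}\,\omega_1\big)\,\nu(ds)-f(t)f(t')\right].$$
In the generic case we use $\cosh z-1\le\frac12z^2\cosh z$, together with $2\sqrt{tt'}\le t+t'$ and $\operatorname{Av}\omega_1^2=1/N$. These give $0\le k_N-k\le2m_2tt'/N$. In the special case, expanding the hyperbolic cosine gives $k_N=k+O(1/N)$ on compact sets.

Thus $k_N\to k$ locally uniformly in both cases. Applying the inequality for $h_N$ to one and two points shows that these continuous functions are locally bounded and equicontinuous. By the Arzelà–Ascoli theorem a subsequence converges, and its limit satisfies Eq. (A.1).

(c) The mean of $g^2$ over a sphere is at most $\|g\|^2$ times the norm of the operator with kernel $K$ on $L^2$ of that sphere. This norm is bounded by the corresponding norm for $F$. The kernel $F$ is positive and has constant row averages, so for a sphere of radius $r$ its norm is
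$$\operatorname{Av}f\big(r^2(1-\omega_1)\big)\le Cr^{-2j}\operatorname{Av}(1-\omega_1)^{-j}=Cr^{-2j}\prod_{i=1}^j\frac{N-1-i}{N-1-2i}.$$
Here $j$ is any fixed positive integer and $N\ge2j+2$, so the product is bounded. The norm is also at most one. This proves the first inequality in Eq. (4.4), and the second in the generic case.

In the special case with $r\ge N^{1/4}$, the second inequality follows from the first with $p$ replaced by $p+4$. For $r\le N^{1/4}$ we bound the operator norm of $K$ by its Hilbert–Schmidt norm. Since $|e^z-1-z|\le\frac12z^2e^{|z|}$, the latter is at most
$$\tfrac12r^4e^{-r^2}\Big[\operatorname{Av}\,\omega_1^4\,e^{2\sqrt N|\omega_1|}\Big]^{1/2}\le\frac{Cr^4e^{-r^2}}N .$$
The last step holds because $\sqrt N\omega_1$ has sub-Gaussian tails uniformly in $N$. ∎
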